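# Single-pass ℓp Conditioning from Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng and Mahoney showed that, for $A\in\mathbb R^{m\times n}$ of full column rank and $p\in[1,2)$, one deterministic pass over $A$ suffices to find a matrix $E$ with $\|y\|_2\le\|AEy\|_p\le 2n^{2/p}\|y\|_2$ for all $y$, in $O((mn^2+n^4)\log m)$ time. Their proof relies on an ellipsoidal rounding algorithm, and the later alternative relies on the convergence of an iteration for Lewis weights. We give a short proof that needs neither. We run the known iteration on the Gram matrices of row blocks, but never show that the weights converge. The lower bound holds in every round by induction. One application of Hölder's inequality gives both the upper bound and the number of rounds. With the original block size, the argument gives distortion $(2n^3)^{1/p-1/2}$ in $O(mn^2+(m+n^3)\log\log m)$ time.

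## 1 Introduction

Sampling methods and cutting-plane methods for $\ell_p$ regression both work best in coordinates where $\|Ax\|_p$ is comparable to the Euclidean norm. Finding such coordinates is called conditioning. For $p=2$, one Cholesky factorization of $A^TA$ does the job. For $p<2$, deterministic algorithms have been justified either by the geometry of the ellipsoid method or by a contraction argument. In this paper, we show that two elementary inequalities are enough.

### 1.1 Conditioning in One Pass

When the rows of $A$ are spread over a MapReduce cluster, reading them is the main expense. Meng & Mahoney (2013) therefore begin their regression algorithm with a conditioning step that reads $A$ once. Each block of rows is compressed independently to an $n\times n$ matrix, and one machine then computes the change of coordinates from these summaries. The guarantee for this step, their Lemma 2, is the main result proved in their paper. We restate it as Theorem 1 below.

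### 1.2 Our Main Results

We prove Theorem 1 from first principles. We keep the block compression of Meng and Mahoney and replace their rounding subroutine with a short loop of Cholesky factorizations. The proof has three features.

- *An invariant for the lower bound.* Each block carries a weight that bounds its share of the norm. This is trivially true at the start, and every round preserves it.
- *One inequality for the upper bound and the running time.* We apply Hölder's inequality with a matrix argument. At a vector, it bounds the distortion in terms of the total weight. At the identity matrix, it bounds the total weight of the next round.
- *No loss in the parameters.* Blocks of $b$ rows give distortion $(2bn)^{1/p-1/2}$ after $O(\log\log m)$ rounds. This meets or improves every bound in Theorem 1.

### 1.3 Prior Related Work

The original proof calls the rounding algorithm of Clarkson et al. (2013), whose single-pass construction is also the basis for that of Meng and Mahoney. Cormode et al. (2018) obtain other deterministic trade-offs between space and distortion, using well-conditioned bases as a subroutine.

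The work closest to ours concerns Lewis weights (Lewis, 1978). Our loop is the block form of the iteration of Cohen & Peng (2015), who proved by contraction that it approximates these weights in $O(\log\log m)$ rounds. Block Lewis weights are due to Jambulapati et al. (2023). The block iteration is analyzed by Manoj & Ovsiankin (2025); see also Lemmas 4.51–4.52 of Ovsiankin (2026), which use contraction and Banach's theorem. Jambulapati et al. (2024) extend the contraction method to more general losses. For $p>2$, Padmanabhan (2026) gives a short proof that a related iteration contracts in KL divergence.

Combining block compression with block Lewis weights is the simplest earlier route to Theorem 1 that we know, and it also improves the original bounds. We therefore claim neither the iteration nor the improved exponents as new.

Our two inequalities have precedents too. They are the usual ones for turning Lewis weights, or one-sided approximations of them, into a comparison of norms (Woodruff & Yasuda, 2023; Manoj & Ovsiankin, 2025, Section 1.3.3). Bounding a row's share of the norm by its length in a conditioned basis is standard in $\ell_p$ sampling (Dasgupta et al., 2009). Our contribution is the observation that these inequalities also analyze the iteration itself, so that the convergence proof can be dropped.

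## 2 Background and Overview

Throughout, $A\in\mathbb R^{m\times n}$ has full column rank and $1\le p<2$. A non-singular $E\in\mathbb R^{n\times n}$ is a *$\kappa$-conditioner* of $A$ if

$$\|y\|_2\le\|AEy\|_p\le\kappa\|y\|_2\qquad\text{for all }y\in\mathbb R^n.$$

We write $\|\cdot\|_F$ for the Frobenius norm. Time is counted in exact real operations, including powers. Following Meng and Mahoney, we call the work done during the pass *online* and the work done on the summaries *offline*. The result to be proved is the following.

**Theorem 1** (Meng & Mahoney, 2013, Lemma 2 and its proof). *A deterministic algorithm that makes one pass over $A$, with $O(mn^2)$ online work done independently on blocks of rows, can compute either of the following:*

*(a) a $2n^{2/p}$-conditioner, in $O((mn^2+n^4)\log m)$ total time and $O(m+n^2)$ offline memory;*

*(b) a $2n^{3/p-1/2}$-conditioner, in $O((mn+n^4)\log m)$ offline time and $O(m/n+n^2)$ offline memory.*

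The memory term $n^2$ is the size of the output. It is left implicit in the original, where $m\gg n$.

Split $A$ into blocks of at most $b$ rows, and let $A_1,\dots,A_M$ be the nonzero blocks. Define

$$N(x)=\Big(\sum_{i=1}^M\|A_ix\|_2^p\Big)^{1/p}.$$

A vector $z$ with at most $b$ entries satisfies $\|z\|_2\le\|z\|_p\le b^{1/p-1/2}\|z\|_2$. As in the original proof, applying this to each $A_ix$ gives

$$N(x)\le\|Ax\|_p\le b^{1/p-1/2}N(x).\tag{1}$$

It remains to approximate $N$ by a Euclidean norm, using only the Gram matrices $A_i^TA_i$.

## 3 ℓp Conditioning on MapReduce

This section gives the algorithm and its analysis, and then compares the argument with the earlier ones.

### 3.1 Single-pass Conditioning Algorithm

Algorithm 1 alternates between orthonormalizing the columns of a block-weighted copy of $A$ and measuring each block in the resulting coordinates.

---

**Algorithm 1** Conditioning from block Gram matrices.

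**Input:** $A$, $p$, and a block size $b\ge1$.

**Output:** A $(2bn)^{1/p-1/2}$-conditioner of $A$.

1. *(Online.)* Split $A$ into $\lceil m/b\rceil$ blocks of at most $b$ rows. Emit $G_i=A_i^TA_i$ for each nonzero block.
2. *(Offline.)* Set $u_{0,i}=1$ for all $i$, and $T=\lceil\log_2\log_2(2m)\rceil$.
3. For $t=0,\dots,T$:
   - Compute the Cholesky factorization $\sum_i u_{t,i}^{\,p-2}G_i=R_t^TR_t$, and set $E_t=R_t^{-1}$.
   - Set $u_{t+1,i}=\sqrt{\operatorname{tr}(G_iE_tE_t^T)}=\|A_iE_t\|_F$ for all $i$.
4. Return $E_T$.

---

**Lemma 2.** *Algorithm 1 returns a $(2bn)^{1/p-1/2}$-conditioner of $A$. It uses $O(mn^2)$ online time, $O((mn^2/b+n^3)\log\log m)$ offline time, and $O(mn^2/b+n^2)$ offline memory.*

*Proof.* Since $A$ has full column rank, positive weights give a non-singular $R_t$. Since each $A_i\neq0$, the next weights are again positive. So the algorithm is well defined, and every matrix or vector $X$ with $n$ rows satisfies

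$$\|R_tX\|_F^2=\sum_i u_{t,i}^{\,p-2}\|A_iX\|_F^2.\tag{2}$$

*Lower bound.* Fix $x\in\mathbb R^n$. We show by induction on $t$ that

$$\|A_ix\|_2\le u_{t,i}\,N(x)\qquad\text{for all }i.\tag{3}$$

For $t=0$, this is immediate from the definition of $N$. If (3) holds at $t$, then (2) and $2-p>0$ give

$$\|R_tx\|_2^2=\sum_i\|A_ix\|_2^p\left(\frac{\|A_ix\|_2}{u_{t,i}}\right)^{2-p}\le N(x)^p\,N(x)^{2-p}=N(x)^2.\tag{4}$$

Hence $\|A_ix\|_2\le\|A_iE_t\|_F\|R_tx\|_2\le u_{t+1,i}N(x)$, which is (3) at $t+1$. So (4) holds for all $t$ and $x$. Taking $t=T$ and $x=E_Ty$ gives $\|y\|_2\le N(E_Ty)$.

*Upper bound.* Let $S_t=\sum_i u_{t,i}^{\,p}$. For any $Y$ with $n$ rows, Hölder's inequality and (2) with $X=E_tY$ give

$$\sum_i\|A_iE_tY\|_F^p=\sum_i\big(u_{t,i}^{\,p}\big)^{1-p/2}\big(u_{t,i}^{\,p-2}\|A_iE_tY\|_F^2\big)^{p/2}\le S_t^{1-p/2}\,\|Y\|_F^p.\tag{5}$$

First take $Y=I_n$. The left side is then $S_{t+1}$, and $\|I_n\|_F^p=n^{p/2}$, so

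$$S_{t+1}/n\le(S_t/n)^{1-p/2}.$$

Since $S_0=M\le m$ and $0<1-p/2\le1/2$, we get $S_t/n\le m^{2^{-t}}$ for all $t$. In particular, $S_T\le2n$. Now take $Y=y$ and $t=T$ in (5). Together with the lower bound, this gives

$$\|y\|_2\le N(E_Ty)\le(2n)^{1/p-1/2}\|y\|_2.\tag{6}$$

By (1), $E_T$ is a $(2bn)^{1/p-1/2}$-conditioner.

*Cost.* The pass adds one $n\times n$ outer product per row. Offline, we store $M\le\lceil m/b\rceil$ Gram matrices. Each round takes $O(Mn^2)$ operations for the weighted sum, $O(n^3)$ for $E_t$ and $E_tE_t^T$, and $O(n^2)$ for each of the $M$ traces. There are $T+1=O(\log\log m)$ rounds. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $b=n^2$ for (a) and $b=n^3$ for (b). Since $1/p\le1$, the distortions are at most

$$\sqrt2\,n^{3/p-3/2}\le2n^{2/p}\qquad\text{and}\qquad\sqrt2\,n^{4/p-2}\le2n^{3/p-1/2}.$$

The online time is $O(mn^2)$. The offline times are $O((m+n^3)\log\log m)$ and $O((m/n+n^3)\log\log m)$, and the memory bounds are $O(m+n^2)$ and $O(m/n+n^2)$. ∎

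Table 1 lists the resulting bounds for $p=1$.

| | block size | $\kappa$ | offline time |
|---|---|---|---|
| Meng & Mahoney (2013) | $n^2$ | $2n^2$ | $O((mn^2+n^4)\log m)$ |
| Lemma 2 | $n^2$ | $\sqrt2\,n^{3/2}$ | $O((m+n^3)\log\log m)$ |
| Meng & Mahoney (2013) | $n^3$ | $2n^{5/2}$ | $O((mn+n^4)\log m)$ |
| Lemma 2 | $n^3$ | $\sqrt2\,n^{2}$ | $O((m/n+n^3)\log\log m)$ |

*Table 1.* Deterministic single-pass $\ell_1$ conditioning. The online time is $O(mn^2)$ in each case.

### 3.2 Comparison with Earlier Proofs

*The proof by ellipsoidal rounding.* Meng and Mahoney summarize $A_i$ by an SVD factor whose Gram matrix is $G_i$. Steps 4–6 of their algorithm then find a $2n$-rounding of the body $\{x:N(x)\le1\}$. This requires a starting ellipsoid with a bound on its quality, a separation oracle, and the ellipsoid updates and volume argument of Clarkson et al. (2013). Our loop replaces these three steps, and (6) gives a tighter rounding of the same body. The rounding result that they quote as their Lemma 1, a $2n$-conditioner in $O(mn^3\log m)$ time, itself follows from our Lemma 2 with $b=1$.

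*The proof by Lewis weights.* This route has four parts:

1. Show that the update contracts the $\ell_\infty$ distance between logarithms of weights, using the order-reversing property of matrix inversion.
2. Obtain a fixed point, or work with an approximate one.
3. Bound the initial error in that distance.
4. Convert the approximate weights into upper and lower bounds on the norm.

For single rows, parts 1–3 are Lemma 3.2, Corollary 3.4 and Lemma 3.5 in the arXiv version of Cohen & Peng (2015). Our proof contains only the calculations of part 4, which are (4) and (5). The work of parts 1–3 is done by the sentence after (4) and by the substitution $Y=I_n$ in (5). No weight is ever compared with a limiting value or with its value in the previous round.

## 4 Conclusion

We have derived the single-pass conditioning theorem of Meng and Mahoney, including its low-memory variant, from an induction and Hölder's inequality. Conditioning does not require accurate Lewis weights. It is enough that each weight bounds its block's share of the norm and that the total weight is small, and both properties follow directly from the update.
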